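# False Selections of the Adaptive Lasso for Cox's Model Tuned by Generalised Crossvalidation

Claude

*Autonomous unpublished manuscript*

## Summary

The adaptive Lasso of Zhang & Lu (2007) has the oracle property under suitable deterministic tuning, but their procedure tunes it by generalised crossvalidation, with a particular trace as the effective number of parameters. We determine what is selected when that criterion is minimised exactly. In fixed dimension, under standard conditions and with both important and unimportant covariates present, the procedure selects the true model plus exactly one false variable with probability tending to one. It nevertheless has the oracle limiting distribution. We then add $m=n^{\kappa+o(1)}$ independent normal noise covariates, with $\kappa<1$, to a fixed model with bounded covariates. The number of false selections has a phase transition at $\log m\sim(2\nu\log n)^{1/2}$, where $\nu$ is the probability of an uncensored observation. Below the transition it has a limit law, bounded by two branching-process distributions, and above the transition it diverges. In the same setting, another common trace gives consistent selection for $\kappa<\nu$ but not for $\kappa>\nu$, whereas counting nonzero coefficients does so for every $\kappa<1$.

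*Some key words:* Adaptive Lasso; Borel distribution; Effective number of parameters; Generalised crossvalidation; Phase transition; Proportional hazards model.

## 1. Introduction

In the proportional hazards model (Cox, 1972), a subject with covariate vector $z\in\mathbb R^d$ has hazard

$$h(t\mid z)=h_0(t)\exp(\beta^{\rm T}z).\tag{1}$$

Zhang & Lu (2007) proposed to select variables in (1) by the adaptive Lasso, which Zou (2006) developed for linear and generalised linear models. They proved the oracle property for tuning parameters in a prescribed range, and recommended generalised crossvalidation for use in practice. We ask how many false variables this complete procedure selects.

Earlier work suggests two answers. In linear regression, generalised crossvalidation resembles AIC and overfits with positive limiting probability (Wang et al., 2007). In Cox's model, however, the negative log partial likelihood grows like $n\log n$, so the criterion resembles BIC. This was discovered by Li et al. (2018), the work closest to ours, who deduced selection consistency for the procedure of Fan & Li (2002). Ni & Cai (2018) obtained consistent information criteria for Cox's model in diverging dimension. For the adaptive Lasso in linear models, Bernardi et al. (2025) studied unbiased degrees of freedom, which differ from the trace considered here.

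Neither answer describes the procedure of Zhang & Lu. When a variable enters the model, the gain in likelihood is linear in its coefficient, whereas the increase in their trace is quadratic. The criterion therefore always favours admitting the first false variable. The factor $\log n$ then halts the path almost immediately. We show that, in fixed dimension and under standard conditions, exactly one false variable is selected with probability tending to one, whatever the correlations among the covariates.

With many candidates, others may enter before the path halts, and each of them carries it further. For independent normal noise covariates added to a fixed model, we locate the dimension at which this cascade becomes unbounded, and describe the outcome on both sides. In that setting we also determine how far two modified criteria restore consistency. The proofs rest on an approximation of the solution path and its trace that permits the dimension to be any power of $n$ less than one.

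## 2. Tuning the Penalised Partial Likelihood

We observe independent copies $(\tilde T_i,\delta_i,z_i)$, $i=1,\ldots,n$, of the follow-up time, failure indicator and time-independent covariates. Model (1) holds, failure and censoring times are independent given the covariates, and follow-up ends at time 1. Put $\nu={\rm pr}(\delta_i=1)$. The true coefficient is $\beta_0=(\beta_{10}^{\rm T},0^{\rm T})^{\rm T}$, where $\beta_{10}$ is a fixed vector of $q\ge1$ nonzero components. The other $m=d-q\ge1$ covariates are called null. Subscripts 1 and 2 refer to these two blocks.

Let $l_n$ be the log partial likelihood and $\tilde\beta$ its maximiser. The estimator $\hat\beta(\lambda)$ minimises

$$-l_n(\beta)+\lambda\sum_{j=1}^d|\beta_j|/|\tilde\beta_j|.\tag{2}$$

This is the scale of $\lambda$ in equation (7) of Zhang & Lu, from which their tuning rule is derived. On this scale their oracle theorem requires $\lambda\to\infty$ and $\lambda=o(n^{1/2})$.

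Let $G$ be the Hessian of $-l_n$ at $\hat\beta(\lambda)$. The rule in their §4·2 minimises

$${\rm GCV}(\lambda)=\frac{-l_n\{\hat\beta(\lambda)\}}{n\{1-p(\lambda)/n\}^2},\qquad p(\lambda)={\rm tr}\{(G+\lambda A)^{-1}G\},\qquad A={\rm diag}(1/\hat\beta_j^2).\tag{3}$$

Rows and columns belonging to zero coefficients are deleted, which gives the limit of the trace as $A_{jj}\to\infty$. Let $\hat\lambda$ be any minimiser of (3) over $\lambda\ge0$. Write $N(\lambda)$ for the number of null covariates with nonzero estimates, and put $\hat N=N(\hat\lambda)$.

## 3. Selection Properties of the Tuned Estimator

### 3·1. *Fixed dimension*

Let $d$ be fixed and assume conditions (A)–(D) of Andersen & Gill (1982), as Zhang & Lu do. We use three standard consequences. The normalised score at $\beta_0$ converges to $N(0,I)$, with $I$ positive definite. The normalised observed information converges to $I$ uniformly on shrinking neighbourhoods of $\beta_0$. On those neighbourhoods, $S^{(0)}(\beta,t)=n^{-1}\sum_i1(\tilde T_i\ge t)\exp(\beta^{\rm T}z_i)$ is bounded away from zero and infinity, uniformly in $t\le1$, with probability tending to one.

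Let $\beta^\circ$ maximise $l_n$ over the true submodel, and define

$$U=n^{-1/2}\,\partial l_n(\beta^\circ)/\partial\beta_2,\qquad W=n^{1/2}\tilde\beta_2,\qquad V=I_{22}-I_{21}I_{11}^{-1}I_{12}.$$

Put $M=\max_{j>q}|U_jW_j|$, and let $J$ be the maximising index. Then $M$ converges in distribution to $M_\infty=\max_j|X_j(V^{-1}X)_j|$, where $X\sim N(0,V)$.

**Theorem 1.** *Under these conditions, the following hold.*

(i) *With probability tending to one, the selected set is $\{1,\ldots,q\}\cup\{J\}$.*

(ii) *The tuning parameter and the false coefficient satisfy*

$$\hat\lambda=M-\frac{M^2\{1+o_p(1)\}}{4\nu\log n},\qquad n^{1/2}\hat\beta_J(\hat\lambda)=\frac{MU_J\{1+o_p(1)\}}{4\nu V_{JJ}\log n}.$$

(iii) *In distribution, $n^{1/2}\{\hat\beta_1(\hat\lambda)-\beta_{10}\}\to N(0,I_{11}^{-1})$.*

Thus $\hat\lambda$ stays bounded, outside the range covered by the oracle theorem. The whole estimator has the oracle limiting distribution, although its probability of selecting the true model tends to zero.

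The minimum in Theorem 1 lies in a narrow dip, which a grid search may miss. Consider the grid $\{\exp(h_n(k+\vartheta)):k\in\mathbb Z\}$, where $\vartheta$ is uniform on $(0,1)$ and independent of the data.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that $h_n$ is bounded and $h_n\log n\to h\in[0,\infty]$. If (3) is minimised over the grid, the probability of selecting the true model tends to*

$$E\{1-M_\infty/(2\nu h)\}_+,$$

*interpreted as 0 for $h=0$ and 1 for $h=\infty$.*

A finer search therefore gives worse selection.

### 3·2. *Growing dimension*

We now impose the following conditions.

*Condition 1.* The joint law of the failure time, censoring time and $q$ important covariates does not depend on $n$. These covariates are bounded, ${\rm pr}(\tilde T_i=1)>0$, and $I_{11}$ is positive definite.

*Condition 2.* The null covariates are independent nondegenerate normal variables, independent of the variables in Condition 1. Moreover, $m\to\infty$ and $\log m/\log n\to\kappa\in[0,1)$.

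Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, put $\xi_i=\log\Gamma_i$, and define

$$F_\mu(s)=\sum_{i\ge1}\{\mu^{-1}(s-\xi_i)_+^2-2(s-\xi_i)_+\}.\tag{4}$$

For $0<\mu<1$ we shall see that $F_\mu$ almost surely has a unique minimiser. Let $N_\mu$ be the number of $\xi_i$ below it.

**Theorem 2.** *Assume Conditions 1 and 2, and let*

$$\frac{(\log m)^2}{2\nu\log n}\to\mu\in[0,\infty].$$

*Then all important covariates are retained with probability tending to one, and the following hold.*

(i) *If $\mu=0$, then ${\rm pr}(\hat N=1)\to1$.*

(ii) *If $0<\mu<1$, then $\hat N\to N_\mu$ in distribution. The law of $N_\mu$ lies stochastically between the distributions on $k=1,2,\ldots$ with probabilities*

$$\pi_k=e^{-k\mu}(k\mu)^{k-1}/k!\qquad\text{and}\qquad(1-\mu)k\pi_k.$$

*In particular, $(1-\mu)^{-1}\le E(N_\mu)\le(1-\mu)^{-2}$.*

(iii) *If $\mu\ge1$, then $\hat N\to\infty$ in probability.*

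(iv) *If $\mu>1$, then, with $\lambda_n^*=(8\nu\log n)^{1/2}-1/2$,*

$$\hat\lambda=\lambda_n^*+o_p(1),\qquad \hat N\ge\{1+o_p(1)\}\,m\,{\rm pr}(\chi_1^2>\lambda_n^*).$$

*The last relation is an asymptotic equality if $\kappa<1/2$.*

The $\pi_k$ form the Borel distribution, the law of the total size of a branching process with Poisson offspring of mean $\mu$. The proof shows that this is exactly the law of the count at the first local minimum of (4). Above the transition, the selected tuning parameter no longer responds to the number of candidates.

The critical dimension $\exp\{(2\nu\log n)^{1/2}\}$ grows more slowly than any power of $n$. With 25% censoring, this first-order formula gives about 19 for $n=300$ and 95 for $n=10^6$.

## 4. Other Effective Numbers of Parameters

The usual local quadratic approximation of the penalty (Tibshirani, 1997; Zou, 2006) leads to $A={\rm diag}(1/|\hat\beta_j\tilde\beta_j|)$. Let $p_1(\lambda)$ be the trace in (3) with this matrix. The two matrices are asymptotically equivalent on the important coefficients, but not on a coefficient that has just entered. Let $p_0(\lambda)$ be the number of nonzero coefficients.

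**Theorem 3.** *Assume Conditions 1 and 2.*

(i) *If $p_1$ replaces $p$ in (3), the probability of selecting the true model tends to one when $\kappa<\nu$, and to zero when $\kappa>\nu$.*

(ii) *If $p_0$ replaces $p$, that probability tends to one for every $\kappa<1$.*

In part (i), the critical exponent of the dimension is the proportion of uncensored observations. Part (ii) holds because shrinkage keeps the average likelihood gain per false variable bounded, while each such variable costs about $2\nu\log n$.

## 5. Discussion

The proofs also apply to the BIC-type criterion $-2l_n+p\log n$, with $\nu$ replaced by $1/4$ in the conclusions. Changing to BIC while keeping the trace in (3) therefore does not remove the false variable. Under Conditions 1 and 2, counting nonzero coefficients does.

Our results are asymptotic, and we report no simulations. Those of Zhang & Lu, with $n\le300$, show far fewer than one false selection on average. Their paper does not list the values of $\lambda$ searched, and Corollary 1 shows that this choice can be decisive. Moreover, the dip has depth of order $1/\log n$ and competes with terms of order $(\log n)^2/n$, which need not be negligible at those sample sizes.

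Theorem 1 allows general correlations, but Theorems 2 and 3 use the independence and normality of the null covariates. We make no claim about their constants for correlated designs.

## Appendix 1

### *Proofs of the theorems*

Below, $C$ and $\delta$ denote positive constants. The symbol $\epsilon$ denotes $n^{-\alpha}$, where the constant $\alpha>0$ may decrease between occurrences, so that $\epsilon$ absorbs powers of $\log n$. Bounds hold with probability tending to one, uniformly over the stated range of $\lambda$.

Write $u=n^{1/2}(\beta-\beta^\circ)=(a,b)$, with $a\in\mathbb R^q$ and $b\in\mathbb R^m$. Put $\ell(u)=l_n(\beta^\circ)-l_n(\beta)$ and $H(u)=\nabla^2\ell(u)$. Then $\ell$ is convex and $\nabla\ell(0)=-(0,U)$. Let $\hat u=(\hat a,\hat b)$ correspond to $\hat\beta(\lambda)$. Comparing the objectives at two values of $\lambda$ shows that $\hat\ell=\ell(\hat u)$ is nondecreasing in $\lambda$.

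On the selected coordinates, the trace is ${\rm tr}\{(H+D)^{-1}H\}$, with $H=H(\hat u)$ and $D=\lambda A/n$. For a null coordinate, the entry $D_j$ equals $\lambda/\hat b_j^2$ for $p$ and $\lambda/|\hat b_jW_j|$ for $p_1$.

Let $\Phi_\lambda(u)$ be (2) minus its value at $u=0$. If $\tilde\beta_1$ is consistent, then

$$\Phi_\lambda(u)\ge\ell(u)-C\lambda n^{-1/2}\|u\|.\tag{A1}$$

As in Li et al. (2018),

$$L=-l_n(\beta^\circ)=\sum_i\delta_i\{\log n+\log S^{(0)}(\beta^\circ,\tilde T_i)-\beta^{\circ\rm T}z_i\}=\nu n\log n+O_p(n).$$

Put $c=2L/(n-q)=2\nu\log n+O_p(1)$. Minimising (3) is equivalent to minimising

$$\Psi(\lambda)=L\log(1+\hat\ell/L)-2L\log\{1-(p-q)/(n-q)\}.$$

Set $\lambda_+=n^{1/2}\log n$. In both settings we shall verify the following property.

(P) Uniformly in $\lambda\le\lambda_+$, the estimators $\tilde\beta_1$ and $\hat\beta_1(\lambda)$ are consistent and $|\hat\ell|\le\epsilon n$. Moreover, $\hat b=0$ for $\log^2n\le\lambda\le\lambda_+$.

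Its consequences hold for $p$, $p_1$ and $p_0$ alike. First, for $\lambda\le\lambda_+$,

$$\Psi=\{1+O(\epsilon)\}\hat\ell+\{1+O(\epsilon)\}c(p-q).\tag{A2}$$

Secondly, if $\hat b=0$, the optimality conditions in the true submodel give $\|\hat a\|\asymp\lambda n^{-1/2}$. Hence $\hat\ell\asymp\lambda^2/n$, while $0\le q-p\le C\lambda/n$. It follows that

$$-Cc\lambda/n\le\Psi(\lambda)\le C\lambda^2/n\qquad(\hat b=0,\ \lambda\le\lambda_+).\tag{A3}$$

Finally, $\hat\ell\ge\delta\log^2n$ at $\lambda_+$. Monotonicity and $p\ge0$ give $\inf_{\lambda\ge\lambda_+}\Psi\to\infty$. Thus $\hat\lambda<\lambda_+$, all important covariates are retained, and $\min\Psi\le C(\log n)^4/n$.

*Proof of Theorem 1.* Convexity and (A1) give $\|\hat u\|=O_p(\log n)$ for $\lambda\le\lambda_+$, so $H=I+o_p(1)$ on the segment from 0 to $\hat u$. The optimality conditions give $\nabla_1\ell(\hat u)=O_p(\lambda n^{-1/2})$. Eliminating $\hat a$, we obtain $\|\hat a\|=O_p(\|\hat b\|+\lambda n^{-1/2})$ and

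$$\nabla_2\ell(\hat u)=-U+\{V+o_p(1)\}\hat b+O_p(\lambda n^{-1/2}),\qquad \hat\ell=-U^{\rm T}\hat b+O_p(\|\hat b\|^2+\lambda^2/n).\tag{A4}$$

Taking $\lambda=0$ gives $W=V^{-1}U+o_p(1)$, and $U\to N(0,V)$ in distribution.

For $j\ne k$, the polynomials $X_j(V^{-1}X)_j\pm X_k(V^{-1}X)_k$ have a positive coefficient of $X_j^2$, so they vanish with probability zero. The reciprocals of $M$, of each $|W_j|$, and of each gap $M-|U_jW_j|$ with $j\ne J$ are therefore $O_p(1)$.

Multiplying the first equation of (A4) by $\hat b$ and using optimality gives

$$\delta\|\hat b\|^2\le\sum_j|\hat b_j|\{(M-\lambda)/|W_j|+O_p(\lambda n^{-1/2})\}.\tag{A5}$$

Thus $\hat b=0$ for $M(1+n^{-1/4})\le\lambda\le\lambda_+$, which completes the verification of (P). On that range $c\Psi\ge-o_p(1)$, by (A3).

Now let $0<\lambda\le2M$. Replacing the important block of $D$ by zero changes the trace by $O_p(n^{-1})$. Block inversion then gives

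$$p-q={\rm tr}\{(\hat V+D_2)^{-1}\hat V\}+O_p(n^{-1}),$$

where $\hat V$ is the Schur complement of $H_{11}$, restricted to the selected null coordinates. In terms of the eigenvalues of $D_2^{-1/2}\hat VD_2^{-1/2}$, one sees that this trace lies between $\omega/(1+\omega)$ and $\omega$, where

$$\omega=\sum_j\{V_{jj}+o_p(1)\}\hat b_j^2/\lambda.$$

Since $\min\ell=-O_p(1)$, we have $\Psi(0)\to\infty$. For the same reason, $\Psi(\lambda)\le1$ forces $\omega=O_p(1/c)$, and hence $\hat b=o_p(1)$. The optimality conditions then state that $|U_jW_j|+o_p(1)\le\lambda$, with equality for selected $j$. Consequently $\lambda\ge M-o_p(1)$, and no null variable other than $J$ is selected. By (A5), the same conclusions hold whenever $\lambda=M-o_p(1)$.

In either case put $y=c(1-\lambda/M)$. Solving the condition for coordinate $J$ gives

$$\hat b_J=\{1+o_p(1)\}\frac{U_Jy_+}{cV_{JJ}}+O_p(n^{-1/2}).$$

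Substitution in (A2) yields

$$c\Psi=\frac{U_J^2}{V_{JJ}}\left[-\{1+o_p(1)\}y_++\{1+o_p(1)\}\frac{y_+^2}{M}\right]+o_p(1).\tag{A6}$$

At $y=M/2$ this is negative and bounded away from zero in probability. Every global minimiser therefore satisfies $y=M/2+o_p(1)$, which proves (i) and (ii). At such a minimiser $\hat a=o_p(1)$, so (iii) follows from the asymptotic normality of $\beta_1^\circ$. □

*Proof of Corollary 1.* The grid contains a point of $[2M,2Me^{h_n}]$, where $c\Psi=o_p(1)$. Fix $\delta>0$. By (A5) and (A6), outside an event of vanishing probability, $J$ is selected if some grid point has $y\in(\delta,M-\delta)$. Likewise, the true model is selected if no grid point has $y\in(-\delta,M+\delta)$.

A bounded interval of length $t$ in $y$ has length $\{1+o_p(1)\}t/c$ in $\log\lambda$. Given the data, the grid meets it with probability $\min[1,\{1+o_p(1)\}t/(ch_n)]$. Let $n\to\infty$ and then $\delta\to0$. □

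For growing dimension, the procedure is invariant to the location and scale of each covariate, so we take the null covariates to be $N(0,1/\nu)$. Put $H_0={\rm diag}\{H_{11}(0),{\rm Id}_m\}$ and

$$g(y)=y-\frac{y^2}{2(\lambda+y)},\qquad \phi(y)=\frac{y^2}{\lambda^2+\lambda y+y^2}.$$

The next lemma is proved in Appendix 2.

**Lemma 1.** *Under Conditions 1 and 2, property (P) holds. There are independent $\chi_1^2$ variables $x_j$, $j>q$, for which the following also hold.*

(a) *Uniformly in $j$, $U_j^2=x_j+O(\epsilon)$ and $W_j=U_j+O(\epsilon)$.*

(b) *For $\lambda\le\lambda_+$, on the segment from 0 to $\hat u$, we have $H\succeq(1-\epsilon)H_0$ and every entry of $H-H_0$ is $O(\epsilon)$. For either trace, with sums over selected null coordinates,*

$$(1-\epsilon)\sum_j(1+D_j)^{-1}-C\lambda/n\le p-q\le(1+\epsilon)\sum_j(1+D_j)^{-1}.$$

(c) *Put $y_j=(x_j-\lambda)_+$, $K(\lambda)=\#\{j:x_j>\lambda\}$ and $k_\lambda=1+K(\lambda-1)$. For $2\le\lambda\le\log^2n$, each of the following holds with error $O(\epsilon k_\lambda)$:*

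$$\hat\ell=-\sum_jg(y_j),\qquad p-q=\sum_j\phi(y_j),\qquad p_1-q=\sum_j\frac{y_j}{\lambda+y_j}.$$

(d) *On the same range, $N(\lambda)\ge K(\lambda+\epsilon)-\epsilon k_\lambda$. If $\kappa<1/2$, then also $N(\lambda)\le K(\lambda-\epsilon)+\epsilon k_\lambda$.*

*Proof of Theorem 2. Step 1: small $\lambda$.* For $\lambda\le2$, monotonicity, Lemma 1 and the law of large numbers give

$$-\delta m\ge\hat\ell\ge\sum_j(-|U_j\hat b_j|+\hat b_j^2/4)\ge-Cm.$$

Let $k$ be the number of $|\hat b_j|$ exceeding $\delta/2$. We have $\sum|U_j|\le m$ and $\sum U_j^4\le4m$, and each summand above is at least $-U_j^2$. Hence $\delta m\le\delta m/2+(4mk)^{1/2}$, so $k\ge m/C$. Lemma 1(b) gives $p-q\ge m/C$, and therefore $\inf_{\lambda\le2}\Psi\to\infty$. This also holds for $p_0$.

Since $\Psi\ge-\epsilon$ for $\lambda\ge\log^2n$, it remains to study $2\le\lambda\le\log^2n$.

*Step 2: the mean criterion.* Put $\tau(\lambda)=m\,{\rm pr}(\chi_1^2>\lambda)$. The process $K/\tau$ is a nonnegative martingale in $\lambda$, with mean one and variance at most $1/\tau$. Apply Doob's $L^2$ inequality on the blocks $2^i\le\tau\le2^{i+1}$, $i\ge0$, and the maximal inequality on $\tau\le1$. This gives, uniformly in $\lambda$,

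$$|K-\tau|=O_p(1)\tau^{3/4}.$$

In particular, by Lemma 1(d),

$$k_\lambda=O_p(1)(1+\tau),\qquad N(\lambda)\ge\tau/2-O_p(1).\tag{A7}$$

Given $x_j>\lambda$, the excess has density proportional to $e^{-y/2}(1+y/\lambda)^{-1/2}$. Thus $\tau(\lambda+y)\le\tau(\lambda)e^{-y/2}$. Expanding this density, the conditional means of $g$ and $\phi$ are

$$\bar g=2-6/\lambda+O(\lambda^{-2}),\qquad \bar\phi=8\lambda^{-2}\{1-8/\lambda+O(\lambda^{-2})\}.\tag{A8}$$

Also $\bar g\le2$, and $\bar\phi$ is positive and continuous.

For $f=g$ or $\phi$ we have $\sum f(y_j)=\int_0^\infty f'(y)K(\lambda+y)\,dy$, where $0\le g'\le1$ and $0\le\phi'\le2y/\lambda^2$. With $\Delta=c\bar\phi-\bar g$, it follows that

$$\Psi=\tau\Delta+O_p(1)(1+c/\lambda^2)\tau^{3/4}+O_p(\epsilon)(1+\tau).\tag{A9}$$

*Step 3: $\mu<1$.* Here $\kappa=0$, so both bounds in Lemma 1(d) apply. Define $\lambda_m$ by $\tau(\lambda_m)=1$. Then $\lambda_m\sim2\log m$ and $\theta=\lambda_m^2/(4c)\to\mu$ in probability. By (A8), $\Delta\ge\delta(1+c/\lambda^2)$ on $[2,\lambda_m]$. Hence (A9) implies $\tau(\hat\lambda)=O_p(1)$.

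Let $x_{(1)}>x_{(2)}>\cdots$ be the order statistics. Since $\tau(\lambda_m-2s)\to e^s$, the points $(\lambda_m-x_{(i)})/2$ converge jointly to the $\xi_i$. Where $\tau$ is bounded, the number and sizes of the nonzero $y_j$ are $O_p(1)$, and Lemma 1(c) gives

$$\Psi=\sum_j\left[-\{1+o_p(1)\}y_j+\{1+o_p(1)\}\frac{y_j^2}{4\theta}\right]+O_p(\epsilon).\tag{A10}$$

Extreme-value limits of Lasso knots were used for testing by Lockhart et al. (2014).

Suppose that $\mu=0$. Then $\theta\to0$, but $\epsilon=o_p(\theta)$. The gap $x_{(1)}-x_{(2)}$ is bounded away from zero in probability, so $\Psi(x_{(1)}-2\theta)=-\theta\{1+o_p(1)\}$. By (A10), a value this low requires $\theta/2\le x_{(1)}-\lambda\le O_p(\theta)$. Thus $K(\hat\lambda\pm\epsilon)=1$, and Lemma 1(d) proves (i).

Suppose that $0<\mu<1$. By (A10), $\Psi(\lambda_m-2s)$ converges in distribution to $F_\mu(s)$, uniformly on compact sets and jointly with the points. The function $F_\mu$ vanishes up to $\xi_1$ and is negative just afterwards. By the law of large numbers, $e^{-s}F_\mu(s)\to2/\mu-2>0$ almost surely. Its derivative jumps downwards at each $\xi_i$, so every minimiser is a stationary point

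$$s_k=\mu+\bar\xi_k\in(\xi_k,\xi_{k+1}),\qquad \bar\xi_k=k^{-1}\sum_{i\le k}\xi_i.$$

The corresponding values are $\mu^{-1}\sum_{i\le k}(\xi_i-\bar\xi_k)^2-k\mu$. These are distinct polynomials in variables with a joint density, so the minimiser is almost surely unique.

Since $\Psi\ge-o_p(1)$ for $\lambda\ge x_{(1)}$ and $\tau(\hat\lambda)=O_p(1)$, the sequence $(\lambda_m-\hat\lambda)/2$ is tight. The argmin theorem and Lemma 1(d) now give $\hat N\to N_\mu$ in distribution.

Put $S_0=0$ and $S_k=\sum_{i\le k}i(\xi_{i+1}-\xi_i)$. The variables $(\Gamma_i/\Gamma_{i+1})^i$ are independent uniforms (Rényi, 1953), so the $S_k$, $k\ge1$, are the points of a unit Poisson process $\Pi$. Direct calculation gives

$$s_k\in(\xi_k,\xi_{k+1})\iff S_{k-1}<k\mu<S_k\iff k-\Pi(k\mu)=1.$$

Thus $N_\mu$ lies between the first and last visits to 1 of the random walk $k-\Pi(k\mu)$.

This walk has positive drift and upward steps of at most one, and is at 1 at time $k$ with probability $k\pi_k$. For such walks, the hitting time theorem states that the probability of first reaching 1 at time $k$ is $1/k$ times the probability of being there (van der Hofstad & Keane, 2008). The first visit therefore has the Borel law $\pi_k$, whose first two moments are $(1-\mu)^{-1}$ and $(1-\mu)^{-3}$. By the Markov property, the last visit has probabilities proportional to $k\pi_k$. This proves (ii).

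*Step 4: $\mu=1$.* The local convergence to $F_1$ still holds. The Poisson sum $F_1(s)$ has mean zero and variance $8e^s$, and $e^{-s/2}F_1(s)\to N(0,8)$ in distribution. The event $\liminf_{s\to\infty}e^{-s/2}F_1(s)\le-1$ therefore has positive probability. It is unaffected by the points below any fixed level, so the zero–one law gives it probability one. Hence $\inf F_1=-\infty$ almost surely.

It follows that $\min\Psi\to-\infty$ in probability, whereas $\Psi\ge-O_p(1)$ wherever $\tau$ is bounded. Thus $\tau(\hat\lambda)\to\infty$, and (A7) gives $\hat N\to\infty$.

*Step 5: $\mu>1$.* Now $\tau_*=\tau(2c^{1/2})\ge\exp\{\delta(\log n)^{1/2}\}$, which exceeds every power of $c$. Write $\lambda=2c^{1/2}+v$. By (A8) and (A9), uniformly for bounded $v$,

$$c^{1/2}\Psi/\tau_*\to-(2v+5)e^{-v/2}$$

in probability. The limit has a unique minimum, which is negative, at $v=-1/2$.

For $v\ge0$, (A8) gives $\Delta\ge-C(1+v)c^{-1/2}$. Therefore $c^{1/2}\Psi/\tau_*\ge-C(1+v)e^{-v/2}-o_p(1)$, which excludes large positive $v$.

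For $v\le-v_0$, with $v_0$ a large constant, and $\lambda$ above a fixed constant,

$$\Delta\ge2(1+v_0/\lambda)^2(1-C/\lambda)-2\ge2/\lambda\ge c^{-1/2}.$$

For bounded $\lambda$, $\Delta\to\infty$. In both cases $\tau\ge\tau_*$, so (A9) gives $\Psi>0$.

Consequently $\hat\lambda=2c^{1/2}-1/2+o_p(1)=\lambda_n^*+o_p(1)$. Lemma 1(d) and Step 2 give the assertions about $\hat N$, completing (iii) and (iv). □

*Proof of Theorem 3.* (i) Let $\kappa>\nu$, and take $\lambda=x_{(1)}-1=\{2\kappa+o_p(1)\}\log n$. Then $k_\lambda=O_p(1)$. In Lemma 1(c), each positive $y_j$ contributes

$$(y_j/x_j)\{c-(x_j+\lambda)/2\}<0$$

to $\Psi$, and the contribution of $x_{(1)}$ tends to $\nu/\kappa-1$. Thus $\min\Psi\le-\delta$. By (A3), the true model is not selected.

Now let $\kappa<\nu$. By (P), we need only exclude the event that $\hat\lambda\le\log^2n$ and $\hat b\ne0$. Put $X=\max U_j^2$ and $v_j=|\hat b_j|+\lambda/|W_j|$. Multiplying the optimality conditions by $\hat u$ and using Lemma 1(b) gives

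$$\delta\|\hat a\|^2+(1-\epsilon)\sum_j|\hat b_j|v_j\le X^{1/2}\|\hat b\|_1+C\lambda^2/n.\tag{A11}$$

For $p_1$ we have $(1+D_j)^{-1}=|\hat b_j|/v_j$, and $1/v_j\ge2X^{-1/2}-v_j/X$. Hence, for $\lambda\le\log^2n$,

$$p_1-q\ge(1-\epsilon)X^{-1/2}\|\hat b\|_1-C(\log n)^4/n.$$

Also $\hat\ell\ge-X^{1/2}\|\hat b\|_1$ and $c-X\ge\delta\log n$. Thus $\Psi\ge\|\hat b\|_1-C(\log n)^5/n$. At $\hat\lambda$, this and (A11) give $\|\hat u\|_1\le\epsilon$.

By Lemma 1(a) and (b), $|W_j\,\partial\ell(\hat u)/\partial b_j|=x_j+O(\epsilon)$ there. If $\hat b\ne0$, it follows that $\hat\lambda=x_{(1)}+O(\epsilon)$. Only the index $J$ of $x_{(1)}$ is then selected, and the other null optimality inequalities are strict. By the implicit function theorem, the path is differentiable at $\hat\lambda$.

On the selected set $S$ we have $\nabla_S\ell=-\lambda t$, where $t$ is locally constant, $t_j=O(n^{-1/2})$ for $j\le q$, and $|t_J|=1/|W_J|$. Hence $\hat u_S'=-H_{SS}^{-1}t$. With $w=|\hat b_JW_J|/\lambda$, this gives

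$$\hat\ell'=\lambda t^{\rm T}H_{SS}^{-1}t=1+o_p(1),\qquad w'=-\{1+o_p(1)\}/\lambda.$$

The trace is a smooth function of $H_{SS}$, $w$ and the important block $D_1$ near $w=0$, $D_1=0$. At $D_1=0$ it equals $q+w\hat V/(1+w\hat V)$, where $\hat V=1+o_p(1)$. Moreover, $D_1'=O(\epsilon)$ and $H_{SS}'=O(\epsilon)$, since each third derivative of $\ell$ is at most $Cn^{-1/2}\max|z_{ij}|^3$ in absolute value. Thus $p_1'=-\{1+o_p(1)\}/\lambda$, and

$$\Psi'(\hat\lambda)=1+o_p(1)-\{1+o_p(1)\}c/\hat\lambda<0.$$

This contradicts minimality.

(ii) Step 1 above excludes $\lambda\le2$. For $2\le\lambda\le\log^2n$, Lemma 1(c), Step 2 and (A7) give

$$-\hat\ell\le O_p(1)(1+\tau)\le O_p(1)\{1+N(\lambda)\}.$$

Since $p_0-q=N(\lambda)$ and $c\to\infty$, the criterion $\Psi$ tends to infinity uniformly over those $\lambda$ with $N(\lambda)\ge1$. The result follows from (P) and (A3). □

## Appendix 2

### *Approximation of the solution path*

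*Proof of Lemma 1. Step 1: the score and Hessian at zero.* Condition on the follow-up data and the important covariates. The null part $Z_2$ of the design matrix $Z$ remains normal. For each failure $i$, let $P_i(u)$ be the probability vector on its risk set with weights proportional to $\exp(\beta^{\rm T}z)$. By Condition 1, all entries of $P_i(0)$ are at most $C/n$.

We have $U=n^{-1/2}Z_2^{\rm T}r$, where $r$ is the vector of martingale residuals at $\beta^\circ$, whose entries are bounded. The estimator $\beta^\circ$ is root-$n$ consistent, and so is the Breslow estimator, uniformly in time (Andersen & Gill, 1982). Since a true martingale residual has variance $\nu$,

$$\sigma^2=\|r\|^2/(n\nu)=1+O_p(n^{-1/2}).$$

The variables $x_j=U_j^2/\sigma^2$ are independent $\chi_1^2$ variables with maximum at most $C\log n$. This proves the first assertion of (a).

We use two standard bounds for an $s\times m$ standard normal matrix $Y$ (Vershynin, 2018, Chs 4–7). First, ${\rm pr}(\|Y\|>s^{1/2}+m^{1/2}+t)\le e^{-t^2/2}$. Secondly, for fixed $0\preceq\Omega\preceq C\,{\rm Id}$, the Hanson–Wright inequality and a net argument give

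$$\|Y^{\rm T}\Omega Y-({\rm tr}\,\Omega){\rm Id}\|=O_p\{(sm)^{1/2}+m\}.$$

By the first bound and a union bound, every submatrix of $s$ rows of $Z$ has squared norm at most $C(d+s\log n)$, simultaneously in $s$. Also $\|Z\|^2\le Cn$.

Now $H(0)=Z^{\rm T}\Omega Z/n$, where $\Omega=\sum_i\{{\rm diag}\,P_i(0)-P_i(0)P_i(0)^{\rm T}\}$. This matrix has bounded norm and trace $n\nu+O_p(n^{1/2})$. The second bound controls $H_{22}(0)$, and the entries of $H_{12}(0)$ are centred normal with variance $O(1/n)$. Thus $\|H(0)-H_0\|\le\epsilon$.

In general, $H(u)=n^{-1}\sum_i{\rm cov}_{P_i(u)}(z)$. Changing all linear predictors by at most $t$ changes each probability, and hence each variance, by a factor between $e^{-2t}$ and $e^{2t}$. Therefore

$$\max_i|z_i^{\rm T}u|\le\epsilon n^{1/2}\quad\Longrightarrow\quad\|H(u)-H_0\|\le\epsilon.\tag{A12}$$

*Step 2: curvature without small linear predictors.* Direct calculation gives

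$$B(u)=\ell(u)+U^{\rm T}b=\sum_i{\rm KL}\{P_i(0)\,\|\,P_i(u)\}.$$

Put $R=d\log^3n$ and consider the convex set $\mathcal C=\{u:B(u)\le R\}$. On $\mathcal C$, Pinsker's inequality gives

$$\sum_i\|P_i(u)-P_i(0)\|_1\le(2nR)^{1/2}.$$

The covariance of two functions bounded by $t$ changes by at most $3t^2$ times the $L^1$ distance between the probability vectors. Since $\max|z_{ij}|^2\le C\log n$, every entry of $H(u)-H_0$ is $O(\epsilon)$ on $\mathcal C$.

For a unit vector $e$, let $v=Ze$, and let $\bar v$ be its entrywise truncation at $\pm t$, where $t=(n/R)^{1/8}$. At most $Cn/t^2$ entries are truncated. The submatrix bound gives

$$\|v-\bar v\|^2\le C(d+nt^{-2}\log n)\le\epsilon n.$$

Truncation cannot increase variance. Uniformly in $e$ and $u\in\mathcal C$, therefore,

$$e^{\rm T}H(u)e\ge n^{-1}\bar v^{\rm T}\Omega\bar v-3t^2(2R/n)^{1/2}\ge e^{\rm T}H_0e-\epsilon.$$

It follows that $B(u)\ge\delta\|u\|^2$ on $\mathcal C$, so $\mathcal C$ is compact. On its boundary, $\ell\ge R-C(dR)^{1/2}>0$. Thus $\tilde\beta$ exists uniquely, corresponds to a point of $\mathcal C$, and is consistent. For $\lambda\le\lambda_+$, (A1) gives

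$$\Phi_\lambda\ge R-C(d^{1/2}+\log n)R^{1/2}>0$$

on the boundary, so $\hat u\in\mathcal C$. This proves the first sentence of (P) and the Hessian bounds in (b).

On the selected set $S$, the trace equals $|S|-{\rm tr}\{D^{1/2}(H+D)^{-1}D^{1/2}\}$, which is increasing in $H$. Replacing $H$ by $(1-\epsilon)H_0$ gives the lower bound in (b). The upper bound follows from $\{(H+D)^{-1}\}_{jj}\ge(H_{jj}+D_j)^{-1}$.

*Step 3: a comparison path.* Put $\eta_j=U_j(1-\lambda/U_j^2)_+$ and $u^*=(0,\eta)$. This is the orthogonal-design form of the nonnegative garrote (Breiman, 1995). Decompose

$$Z_2=n^{1/2}rU^{\rm T}/\|r\|^2+Z^\perp,$$

where $Z^\perp$ is conditionally independent of $U$. Given $U$ as well, each entry of $Z^\perp\eta$ is centred normal with variance at most $\|U\|^2/\nu$. The path $\eta$ is piecewise linear in $\lambda$, with at most $m+1$ knots. A union bound over subjects and knots gives

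$$\sup_{\lambda\ge0}\max_i n^{-1/2}|z_i^{\rm T}u^*|\le C\{m/n+(m\log n/n)^{1/2}\}\le\epsilon.$$

By (A12), $u^*\in\mathcal C$ and

$$\nabla\ell(u^*)=(0,\eta-U)+O(\epsilon\|\eta\|),\qquad \ell(u^*)=-U^{\rm T}\eta+\tfrac12\|\eta\|^2+O(\epsilon\|\eta\|^2).\tag{A13}$$

At $\lambda=0$, strong convexity on $\mathcal C$ gives $\|W-U\|\le\epsilon m^{1/2}$. Rotating the null covariates rotates both $U$ and $W$, so the direction of $W-U$ is uniform on the sphere. Such invariance was also used for Cox's model by Zhang et al. (2022). Consequently

$$\|W-U\|_\infty\le C(\log n/m)^{1/2}\|W-U\|\le\epsilon,$$

which completes (a).

*Step 4: comparison of the paths.* Let $2\le\lambda\le\lambda_+$ and $\mathcal S=\{j:x_j>\lambda-1\}$. On $\mathcal S$ we have $|W_j|\ge1/2$. Outside it, $\eta_j=0$ and $|U_jW_j|\le\lambda-1/2$.

Choose a subgradient of the null penalty at $u^*$ as follows. If $\eta_j\ne0$, take $s_j=\lambda\,{\rm sign}(U_j)/|W_j|$. Otherwise take the point of $[-\lambda/|W_j|,\lambda/|W_j|]$ nearest to $U_j$. By (a), $s_j-(U_j-\eta_j)$ is $O(\epsilon)$ on $\mathcal S$ and zero elsewhere.

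Since $\|\eta\|^2\le C|\mathcal S|\log n$, (A13) provides $\rho\in\partial\Phi_\lambda(u^*)$ with

$$\|\rho\|\le\epsilon|\mathcal S|^{1/2}+C\lambda n^{-1/2}.$$

Strong convexity, together with the slack in the subgradient outside $\mathcal S$, yields

$$0\ge\Phi_\lambda(\hat u)-\Phi_\lambda(u^*)\ge\rho^{\rm T}(\hat u-u^*)+\delta\|\hat u-u^*\|^2+\sum_{j\notin\mathcal S}\frac{|\hat b_j|}{2|W_j|}.$$

Hence $\|\hat u-u^*\|\le C\|\rho\|$. Both the last sum and the difference of objective values are $O(\|\rho\|^2)$.

If $\lambda\ge\log^2n$, then $\mathcal S$ is empty and $\|\hat u\|\le C\log n$. Since $\max\|z_i\|^2\le C(d+\log n)$, (A12) applies on the segment from 0 to $\hat u$. Thus

$$|W_j\,\partial\ell(\hat u)/\partial b_j|\le C(\log n)^{3/2}<\lambda,$$

so $\hat b=0$. This completes (P).

If $\lambda\le\log^2n$, the preceding bounds give

$$\|\hat u-u^*\|\le\epsilon k_\lambda^{1/2},\qquad \|\hat b-\eta\|_1+\sum_j|\hat b_j-\eta_j|/|W_j|\le\epsilon k_\lambda.\tag{A14}$$

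The penalties at $\hat u$ and $u^*$ therefore differ by $O(\epsilon k_\lambda)$, and hence so do the losses. Substituting $\eta$ in (A13) proves the first formula in (c).

For the two traces, $(1+D_j)^{-1}$ equals $\hat b_j^2/(\hat b_j^2+\lambda)$ and $|\hat b_jW_j|/(|\hat b_jW_j|+\lambda)$, respectively. Both have Lipschitz constant at most $C(\log n)^{1/2}$ in $\hat b_j$. By (a), (b) and (A14), we may replace $\hat b_j$ by $\eta_j$, $W_j$ by $U_j$ and $U_j^2$ by $x_j$, with total error $O(\epsilon k_\lambda)$. This proves the rest of (c).

*Step 5: the number selected.* Let $t>0$. If $x_j>\lambda+t$ and $t$ is of larger order than the errors in (a), then $|\eta_j|\ge\delta t(\log n)^{-1/2}$. By (A14), at most $C\epsilon^2k_\lambda t^{-2}\log n$ such coordinates have $\hat b_j=0$. Taking $t=\epsilon^{1/2}$ proves the lower bound in (d).

If $\kappa<1/2$, (A12) applies throughout $\mathcal C$. Since $\|\hat u\|^2\le Ck_\lambda\log n$, we then have $\nabla_2\ell(\hat u)=-U+\hat b+e$, with $\|e\|\le\epsilon k_\lambda^{1/2}$. A selected null coordinate satisfies

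$$|\hat b_j|+\lambda/|W_j|=|U_j-e_j|.$$

If it also has $x_j\le\lambda-t$, then $|e_j|\ge\delta t(\log n)^{-1/2}$. The same counting argument proves the upper bound in (d). □
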